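\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tr}{\operatorname{tr}}

\title{On the price of adaptive step sizes in the extended randomized multiple row method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extended randomized multiple row (ERMR) method replaces the constant step size of the randomized extended average block Kaczmarz method by the step that minimizes the next error. We determine how much this can lose in the long run. In the mean square, no constant step is faster by more than a factor $4\min\{\tau,\kappa_F,\sqrt{\Delta}\}$, where $\tau$ is the block size, $\kappa_F$ is the scaled condition number, and $\Delta$ measures the overlap of the blocks. This bound is attained up to an absolute constant. Momentum and memory do not remove the loss. On a system in $n$ unknowns with condition number $1+o(1)$, with high probability, a constant step finds the exact solution in three iterations, while every method that combines the sampled block gradients and keeps its relative error bounded needs $\Omega(\sqrt n)$ iterations to halve the error. We prove a matching trade-off between speed and overshoot. For consistent systems of full column rank, we also give a tuning-free method that attains the rate of the best constant step up to a constant factor.
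\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{The price of adaptive step sizes}{The price of adaptive step sizes}

\section{Introduction}
Large least-squares problems from imaging and data fitting are often solved by methods that read only a few rows or columns of the matrix at a time. We study such methods for
\begin{equation}\label{eq:sys}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m.
\end{equation}
The target is the minimum norm least-squares solution $x^*=A^\dagger b$, whose residual is $b_N=b-Ax^*$. We write $\Ran(\cdot)$ for the range, $\|\cdot\|$ for the $2$-norm, $\sigma_{\min}(A)$ for the smallest nonzero singular value, and $\kappa_F=\|A\|_F/\sigma_{\min}(A)$.

The randomized Kaczmarz method \cite{SV} solves consistent systems one row at a time. Zouzias and Freris \cite{ZF} treated inconsistent systems by adding a column iteration that approximates $b_N$. Block variants either project exactly onto several equations \cite{NT,NZZ} or average single-row projections \cite{DSS,Nec}. To describe the second kind, let $\{\cI_i\}_{i=1}^s$ partition the rows into nonzero blocks $A_i=A_{\cI_i,:}$. Each step draws an independent index $i$ with probability $p_i=\|A_i\|_F^2/\|A\|_F^2$ and sets
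\begin{equation}\label{eq:step}
x^{(k+1)}=x^{(k)}+\alpha_k\frac{A_i^Tr}{\|A_i\|_F^2},\qquad r=b_{\cI_i}-A_ix^{(k)}.
\end{equation}
A constant $\alpha_k=\alpha>0$ gives the randomized average block Kaczmarz (RABK) method. The choice
\begin{equation}\label{eq:adapt}
\alpha_k=\|A_i\|_F^2\,\|r\|^2/\|A_i^Tr\|^2,
\end{equation}
with no move if $r=0$, gives the randomized multiple row (RMR) method of Wu, Liu, Wang, and Zuo \cite{WLWZ}. It is a form of the adaptive step in \cite{Nec} and of the stochastic Polyak step \cite{LVLL}.

The extended methods also use a partition of the columns, and start from $x^{(0)}\in\Ran(A^T)$ and $y^{(0)}\in b+\Ran(A)$. Each iteration applies one step \eqref{eq:step} to $A^Ty=0$ and then one step to the consistent system $Ax=b-y^{(k+1)}$. With a constant step this is the REABK method of Du, Si, and Sun \cite[Algorithm 1]{DSS}. With \eqref{eq:adapt} it is the ERMR method of \cite{WLWZ}.

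Wu et al.\ pointed out that the two methods differ only in the step size, and ERMR was the faster one in all their experiments. This seems inevitable: on a consistent system, \eqref{eq:adapt} minimizes $\|x^{(k+1)}-x^*\|$, so it is at least as good as every constant step, from every point and for every block. We ask whether the advantage survives repetition.
\begin{quote}
\emph{Can REABK with a well-chosen constant step be much faster than ERMR on the same partitions, and if so, by how much?}
\end{quote}

The analyses in \cite{DSS,Nec,WLWZ}, and the sharper one of Zeng, Han, Su, and Xie \cite{ZHSX2}, give upper bounds on the error of each method, and upper bounds cannot decide this question. Later methods minimize the next error over larger spaces, using momentum \cite{LW,ZHSX1} or several earlier directions \cite{SHX}. The closest comparison we know is that of Collins-Woodfin et al.\ \cite{CW}, for stochastic gradient descent on high-dimensional Gaussian data. They showed that an idealized line search on the \emph{risk} can be arbitrarily slower than a constant step, whereas minimizing the \emph{distance to the solution}, as \eqref{eq:adapt} does, recovers the best constant step up to a constant factor. Long steps are also known to accelerate deterministic gradient descent \cite{AP,Gri}. On a linear system, however, Craig's method \cite{Saad} is monotone and is at least as accurate as every such schedule.

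We show that sampling from a fixed partition changes both conclusions: minimizing the distance can lose an unbounded factor, and no monotone use of earlier directions avoids this. Section \ref{sec:prep} collects two preparatory lemmas. Section \ref{sec:compare} determines the worst-case loss of ERMR up to an absolute constant. Section \ref{sec:over} shows that fast convergence can require a large temporary growth of the error, and finds the sharp trade-off. Section \ref{sec:pilot} gives a tuning-free method that avoids the loss, and Section \ref{sec:concl} concludes.

\section{Preparation}\label{sec:prep}
The \emph{convergence factor} of an extended method is
\[
\sup\ \limsup_{k\to\infty}\Big(\E\big[\|x^{(k)}-x^*\|^2+\|y^{(k)}-b_N\|^2\big]\Big)^{1/k},
\]
where the supremum is over $b$ and the admissible initial vectors. We denote it by $\varrho_{\rm ad}$ for ERMR and by $\varrho_{\rm c}(\alpha)$ for REABK. For a factor $\varrho$ close to $1$, the number of iterations per digit is of order $1/(1-\varrho)$.

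Put $e^{(k)}=x^{(k)}-x^*$, and write $\|z\|_\E=(\E\|z\|^2)^{1/2}$ for a random vector $z$. Let
\[
H_i=\frac{A_i^TA_i}{\|A_i\|_F^2},\qquad H=\sum_ip_iH_i=\frac{A^TA}{\|A\|_F^2},\qquad \beta=\max_i\|H_i\|\le1 .
\]
Let $\tau$ be the largest size of a row or column block. The \emph{overlap} of the row partition is
\[
\Delta_I=\max_i\ \frac1{p_i}\sum_{l:\,A_lA_i^T\ne0}p_l\ \ge1 .
\]
For equal probabilities, $\Delta_I$ is the largest number of blocks that are not orthogonal to a given block. Replacing the subscript $I$ by $J$ always gives the same quantity for $A^T$ and the column partition. We set $\Delta=\max\{\Delta_I,\Delta_J\}$.

On a consistent system, RABK multiplies the error by $M_i=I-\alpha H_i$. Let $\mathcal S$ be the space of symmetric matrices with range in $\Ran(A^T)$, with the trace inner product. It contains the projector $P=A^\dagger A$. On $\mathcal S$ define
\[
\cT_\alpha X=\sum_ip_iM_iXM_i,\quad \cB(X)=\tr(XHX),\quad \cC(X,Y)=\sum_ip_i\tr(H_iXH_iY).
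\]
The operator $\cT_\alpha$ is self-adjoint, and we call its spectral radius $\varrho_I(\alpha)$. The symmetric form $\cC$ is positive semidefinite, because $\tr(H_iXH_iX)=\|H_i^{1/2}XH_i^{1/2}\|_F^2$. The first lemma contains standard facts about this operator; compare \cite{DB,MM}.

\begin{lemma}\label{lem:const}
For RABK on a consistent system, $\varrho_I(\alpha)$ is the supremum of $\limsup_k(\E\|e^{(k)}\|^2)^{1/k}$ over $e^{(0)}\in\Ran(A^T)$, and
\begin{equation}\label{eq:var}
1-\varrho_I(\alpha)=\min_{X\in\mathcal S,\ \|X\|_F=1}\big\{2\alpha\cB(X)-\alpha^2\cC(X,X)\big\}.
\end{equation}
If $\varrho_I(\alpha)<1$, then $\alpha<2\tau$, and for all $X\in\mathcal S$ and $R\ge1$,
\begin{gather}
\cC(X,X)\le\frac2\alpha\,\cB(X),\qquad \cC(X,P)\le\frac2\alpha\sqrt{\cB(X)},\label{eq:stab}\\
1-\varrho_I(\alpha/R)\ge(1-\varrho_I(\alpha))/R.\label{eq:scale}
\end{gather}
\end{lemma}

For a unit error $u$, one RMR step reduces the expected squared error by
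\[
g(u)=\sum_{i:\,H_iu\neq0}p_i\frac{(u^TH_iu)^2}{\|H_iu\|^2}.
\]
Let $\gamma_I$ be the infimum of $g$ over the unit vectors of $\Ran(A^T)$. The convergence theorems in \cite{WLWZ,ZHSX2} use lower bounds for $\gamma_I$ and $\gamma_J$. We need a version with these quantities themselves.

\begin{lemma}\label{lem:adapt}
The ERMR method satisfies $1-\varrho_{\rm ad}\ge\min\{\gamma_I,\gamma_J\}$.
\end{lemma}

Both lemmas are proved in the Appendix.

\section{The comparison of ERMR and REABK}\label{sec:compare}

\subsection{The upper bound}
The first theorem limits the advantage of any constant step.

\begin{theorem}\label{thm:upper}
For every matrix $A$, every pair of partitions, and every $\alpha>0$,
\begin{equation}\label{eq:main}
1-\varrho_{\rm c}(\alpha)\le4\Lambda\,(1-\varrho_{\rm ad}),\qquad \Lambda:=\min\{\tau,\kappa_F,\sqrt\Delta\}.
\end{equation}
The row iterations alone satisfy $1-\varrho_I(\alpha)\le4\Lambda\gamma_I$.
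\end{theorem}

\begin{proof}
We begin with the row iterations, and may assume $\varrho_I(\alpha)<1$. Fix a unit vector $u\in\Ran(A^T)$ and put $\lambda=u^THu\ge\kappa_F^{-2}$. Taking $X=uu^T$ in \eqref{eq:var} gives $1-\varrho_I(\alpha)\le2\alpha\lambda$. It suffices to show that $2\alpha\lambda\le4\Lambda g(u)$.

\emph{The block size.} Since $\|H_iu\|^2\le\beta\,u^TH_iu$, we have $g(u)\ge\lambda/\beta$. Hence
\begin{equation}\label{eq:ab}
2\alpha\lambda\le2\alpha\beta\,g(u),
\end{equation}
and $\alpha\beta<2\tau$ by Lemma \ref{lem:const}.

\emph{The overlap.} Choose $i$ with $\|H_i\|=\beta$ and a unit vector $v$ with $H_iv=\beta v$. Then $v\in\Ran(A_i^T)$, so $v^TH_lv=0$ whenever $A_lA_i^T=0$. Taking $X=vv^T$ in \eqref{eq:var} gives
\[
0<\sum_lp_l\big[1-(1-\alpha v^TH_lv)^2\big]\le p_i\Delta_I-p_i(1-\alpha\beta)^2 .
\]
Thus $\alpha\beta\le1+\sqrt{\Delta}\le2\sqrt\Delta$, and \eqref{eq:ab} applies again.

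\emph{The condition number.} By the Cauchy--Schwarz inequality and \eqref{eq:stab},
\[
\lambda^2\le g(u)\sum_ip_i\|H_iu\|^2=g(u)\,\cC(uu^T,P)\le\frac{2\sqrt\lambda}{\alpha}\,g(u).
\]
Therefore $2\alpha\lambda\le4\lambda^{-1/2}g(u)\le4\kappa_Fg(u)$.

This proves the statement for rows, and applying it to $A^T$ gives $1-\varrho_J(\alpha)\le4\Lambda\gamma_J$. In REABK the vectors $y^{(k)}$ follow RABK for $A^Ty=0$. If $y^{(0)}=b_N$, the vectors $x^{(k)}$ follow RABK for $Ax=Ax^*$. Hence $\varrho_{\rm c}(\alpha)\ge\max\{\varrho_I(\alpha),\varrho_J(\alpha)\}$, and Lemma \ref{lem:adapt} yields \eqref{eq:main}.
\end{proof}

\begin{remark}\rm
The theory in \cite{DSS} and the experiments in \cite{WLWZ} use steps with $\alpha\beta<2$ for both partitions. By \eqref{eq:ab}, such steps gain at most a factor $4$ over ERMR. Moreover, $\Delta$ is bounded if each block overlaps boundedly many others, all of comparable norm. This is the typical situation for banded matrices with consecutive blocks, as in spline fitting. There ERMR is within a constant factor of \emph{every} constant step.
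\end{remark}

\begin{remark}\rm
The adaptive step can gain more than it can lose. Take the two row blocks ${\rm diag}(1,\epsilon)$ and $(1\ \ 0)$, with $0<\epsilon\le1$. RMR terminates as soon as the second block is followed by the first, so $\E\|e^{(k)}\|^2\le(k+1)(2/3)^k\|e^{(0)}\|^2$. In contrast, $1-\varrho_I(\alpha)\le8/\kappa_F^2$ for all $\alpha$, by Lemma \ref{lem:const}.
\end{remark}

\subsection{Sharpness}
In the examples below, $n=N+1$, the coordinate vectors are $\nu_0,\dots,\nu_N$, and $Q=I-\nu_0\nu_0^T$.

\begin{example}\label{ex:one}\rm
Let $N\ge2$. The matrix has $s=8N^2$ row blocks, each consisting of $N+1$ unit rows. For $j=1,\dots,N$, the $j$th block repeats the row $w_j^T$, where
\[
w_j=\theta\nu_0-c\,\nu_j,\qquad\theta=N^{-1/2},\quad c=(1-1/N)^{1/2}.
\]
We call these blocks \emph{thin}; they have $H_j=w_jw_j^T$. In every other block the rows are the vertices of a regular simplex centered at the origin of $\nu_0^\perp$. We call these blocks \emph{flat}; they have $H_i=Q/N$. All columns form one block. A thin block is drawn with probability $p=1/(8N)$.
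\end{example}

A long step on a thin block removes the coordinate $e_0$ of the error and creates a large error in $\nu_0^\perp$. The next flat block erases that error. The adaptive step cannot anticipate this, and it removes only a fraction $1/N$ of $e_0$.

\begin{theorem}\label{thm:lower}
In Example \ref{ex:one} we have $\tau=N+1$, $\sqrt\Delta=\sqrt8N$, and $\sqrt8N\le\kappa_F\le6N$. Put $\rho=1-1/(16N)$.
\begin{enumerate}
\item[{\rm(i)}] With $\alpha=N$, RABK satisfies $\E\|e^{(k)}\|^2\le2\rho^k\|e^{(0)}\|^2$ on consistent systems, and $\varrho_{\rm c}(N)\le\rho$. For every $b$, REABK started from $x^{(0)}=0$ and $y^{(0)}=b$ satisfies
\[
\E\|e^{(k)}\|^2\le2(1+2k)^2\rho^k\|x^*\|^2 .
\]
\item[{\rm(ii)}] There is a unit vector $x^*$ such that, for every $b_N\in\Ran(A)^\perp$ and $b=Ax^*+b_N$, ERMR with the same start satisfies
\[
\E\|e^{(k)}\|^2\ge\frac12\Big(1-\frac1{4N^2}\Big)^k\qquad\mbox{for all }k\ge 0.
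\]
\item[{\rm(iii)}] Suppose that a method for consistent systems moves in the row space of the sampled block, never increases the error, and does not use future indices. If $e^{(0)}=\nu_0$, then $\E\|e^{(k)}\|\ge1-k/(2N^2)$.
\end{enumerate}
In particular, $1-\varrho_{\rm c}(N)\ge\frac N4(1-\varrho_{\rm ad})\ge\frac\Lambda6(1-\varrho_{\rm ad})$.
\end{theorem}

\begin{proof}
The matrix has full column rank and no two blocks are orthogonal, so $\Delta=s$. Also $\kappa_F^{-2}\le\nu_0^TH\nu_0=p/N=1/(8N^2)$.

(i) Let $\alpha=N$. A flat block maps $e$ to $e_0\nu_0$. The $j$th thin block changes only two coordinates:
\[
(e_0,e_j)\mapsto\big(\sqrt{N-1}\,e_j,\ \sqrt{N-1}\,e_0-(N-2)e_j\big).
\]
For $f_k=\E(e_0^{(k)})^2$ and $v_k=\E\|Qe^{(k)}\|^2$, averaging over the blocks gives
\begin{align*}
f_{k+1}&\le(1-p)f_k+pv_k,\\
v_{k+1}&\le p\,(v_k+2Nf_k+2Nv_k)=\tfrac14f_k+\big(\tfrac14+p\big)v_k .
\end{align*}
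Since $\rho=1-p/2\ge3/4+p$, it follows that $f_{k+1}+2pv_{k+1}\le\rho(f_k+2pv_k)$. Hence $f_k\le\rho^k\|e^{(0)}\|^2$. The second recursion then gives $v_k\le\rho^k\|e^{(0)}\|^2$ by induction. This proves the bound for RABK, and so $\varrho_I(N)\le\rho$.

If $Hu=\lambda u$ and $\|u\|=1$, Jensen's inequality gives
\[
(1-N\lambda)^2\le\sum_ip_i(u^TM_iu)^2=\langle uu^T,\cT_N(uu^T)\rangle\le\rho .
\]
Thus $\|I-NH\|^2\le\rho$. Also $2N\lambda\ge1-\rho$, so $\kappa_F^2\le32N^2$.

For REABK put $u^{(k)}=A^\dagger(y^{(k)}-b_N)$. Then $u^{(k)}=(I-NH)^ku^{(0)}$ is deterministic, and $e^{(k+1)}=M_{i_k}e^{(k)}+(M_{i_k}-I)u^{(k+1)}$. With $\Phi_{k,l}=M_{i_{k-1}}\cdots M_{i_l}$ and $\Phi_{k,k}=I$, this becomes
\[
e^{(k)}=\Phi_{k,0}e^{(0)}+\sum_{l=1}^k(\Phi_{k,l-1}-\Phi_{k,l})u^{(l)} .
\]
The bound for RABK and Minkowski's inequality yield
\[
\|e^{(k)}\|_\E\le\sqrt2\,\rho^{k/2}\big(\|e^{(0)}\|+2k\|u^{(0)}\|\big).
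\]
Together with $y^{(k)}-b_N=Au^{(k)}$, this shows $\varrho_{\rm c}(N)\le\rho$. For the stated start, $u^{(0)}=-e^{(0)}=x^*$.

(ii) The off-diagonal entries of $H$ are nonpositive. Replacing the entries of a vector by their absolute values therefore does not increase its Rayleigh quotient. So the smallest eigenvalue of $H$ has a unit eigenvector $x^*\ge0$. From
\[
\frac{1-p}N\|Qx^*\|^2\le(x^*)^THx^*\le\frac pN
\]
we obtain $(x_0^*)^2\ge1/2$.

Since $AA^Tb=\sigma_{\min}^2(A)Ax^*$, the first column step gives $y^{(1)}=b_N$, and $y^{(k)}$ does not change afterwards. Hence $x^{(k)}$ follows RMR for $Ax=Ax^*$. Every $H_i$ is a multiple of an orthogonal projector, so each RMR step is an exact block projection. Write $d=x^*-x^{(k)}$, which equals $x^*\ge0$ at $k=0$. A flat block maps $d$ to $d_0\nu_0$, and the $j$th thin block acts by
\[
(d_0,d_j)\mapsto\big(c^2d_0+\theta c\,d_j,\ \theta c\,d_0+\theta^2d_j\big).
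\]
Both maps preserve nonnegativity. If $S_k$ thin blocks occur in the first $k$ steps, it follows that
\begin{equation}\label{eq:path}
\|e^{(k)}\|^2\ge\tfrac12(1-1/N)^{2S_k}.
\end{equation}
The variable $S_k$ is binomial with parameters $k$ and $p$, and $1-p+p(1-1/N)^2\ge1-1/(4N^2)$. Taking expectations proves (ii).

(iii) A flat block leaves $e_0$ unchanged. The $j$th thin block maps $e$ to $e-\zeta w_j$, and monotonicity forces $|\zeta|\le2|w_j^Te|$. Since $\|e\|\le1$,
\[
\frac1N\sum_{j=1}^N|w_j^Te|\le\theta\big(|e_0|+\|Qe\|\big)\le2\theta .
\]
So the expected absolute change of $e_0$ in one step is at most $4p\theta^2=1/(2N^2)$.

The last assertion follows from (i), (ii), and $\Lambda=N+1\le3N/2$.
\end{proof}

\begin{remark}\rm
Prescribe upper limits for $\tau$, $\kappa_F$, and $\sqrt\Delta$, and let $L\ge12$ be the smallest of the three. Theorems \ref{thm:upper} and \ref{thm:lower} show that the worst loss of ERMR in this class lies between $\lfloor L/6\rfloor/4$ and $4L$. The loss is not caused by rare events, because \eqref{eq:path} holds on every run. The proof of (ii) also shows that the exact block projection methods of \cite{NT,NZZ} lose the same factor.
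\end{remark}

\section{The necessity of overshooting}\label{sec:over}
One may hope to avoid the loss by using earlier directions. In this section the system is consistent. We call a sequence of iterates a \emph{span method} if
\[
x^{(k)}\in x^{(0)}+{\rm span}\big\{A_{i_l}^T(b_{\cI_{i_l}}-A_{i_l}x^{(l)}):\ 0\le l<k\big\}\qquad\mbox{for all }k,
\]
where $i_0,i_1,\dots$ are the sampled indices. This is the usual type of model for first-order lower bounds; see, e.g., \cite{VF}. The coefficients are unrestricted, and may even depend on $A$, $x^*$, and future indices. The class contains \eqref{eq:step} with any step sizes, heavy ball momentum with any parameters, and error minimization over any number of earlier directions.

\subsection{A lower bound for all span methods}
The matrix in this subsection is a stack of elementary matrices.

\begin{example}\label{ex:two}\rm
Let $N\ge16$ and $h=\sqrt N/4$, and take the $N$ row blocks
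\[
A_j=I+\sqrt h\,\nu_0\nu_j^T,\qquad j=1,\dots,N.
\]
Then $\|A_j\|_F^2=n+h$, so the blocks are equally likely, and
\begin{equation}\label{eq:gram}
A_j^TA_je=e+\sqrt h\,e_j\nu_0+(\sqrt h\,e_0+he_j)\nu_j .
\end{equation}
Averaging gives $\|A^TA/N-I\|\le\sqrt{h/N}+h/N$. As $N\to\infty$, the condition number of $A$ tends to $1$ and $\kappa_F\sim\sqrt N$.
\end{example}

\begin{theorem}\label{thm:span}
The following statements hold for Example \ref{ex:two}.
\begin{enumerate}
\item[{\rm(i)}] For $\alpha=n+h$ we have $\varrho_I(\alpha)\le1/2$. With probability at least $1-2/N$, RABK gives $x^{(3)}=x^*$ from every initial vector.
\item[{\rm(ii)}] Let $e^{(0)}=\nu_0$. With probability at least $127/128$, every span method satisfies
\begin{equation}\label{eq:trade}
k\,\max_{l\le k}\|e^{(l)}\|^2\ge\frac{\sqrt N}{64}\qquad\mbox{whenever }e_0^{(k)}\le\frac12 .
\end{equation}
\end{enumerate}
\end{theorem}

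\begin{proof}
(i) By \eqref{eq:gram}, $M_je=-\sqrt h\,e_j\nu_0-(\sqrt h\,e_0+he_j)\nu_j$. With $f_k$ and $v_k$ as before,
\[
f_{k+1}=\frac{v_k}{4\sqrt N},\qquad v_{k+1}\le\frac{\sqrt N}2f_k+\frac18v_k .
\]
So $f_k+v_k/\sqrt N$ is at least halved at each step, and $\varrho_I(\alpha)\le1/2$. The range of $M_i$ lies in ${\rm span}\{\nu_0,\nu_i\}$. For $j\ne i$, the matrix $M_j$ maps this plane into ${\rm span}\{\nu_j\}$, and $M_l\nu_j=0$ for $l\ne j$. Hence $M_lM_jM_i=0$ unless $i=j$ or $j=l$.

(ii) Let $K=\lfloor\sqrt N/8\rfloor$. The first $K$ indices are distinct with probability at least $1-K^2/(2N)\ge127/128$. Assume that they are. The left side of \eqref{eq:trade} increases with $k$, so we may take $k$ to be the first index with $e_0^{(k)}\le1/2$. If $k>K$, then \eqref{eq:trade} follows from $\|e^{(0)}\|=1$. Let $k\le K$ and define
\[
z_l=\nu_0+\sqrt h\,e_0^{(l)}\nu_{i_l},\qquad Z_l={\rm span}\{z_0,\dots,z_{l-1}\},\qquad Z_0=\{0\}.
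\]

We claim that the first $l$ sampled directions span $Z_l$, for $l\le k$. Suppose that this holds for some $l<k$. Then $e^{(l)}\in\nu_0+Z_l$, and the coordinate $i_l$ of $e^{(l)}$ vanishes because $i_l$ is a new index. By \eqref{eq:gram},
\[
A_{i_l}^TA_{i_l}e^{(l)}=e^{(l)}+\sqrt h\,e_0^{(l)}\nu_{i_l}=z_l+(e^{(l)}-\nu_0)\in z_l+Z_l .
\]
This proves the claim by induction.

Consequently $e^{(k)}=\nu_0-\sum_{l<k}c_lz_l$ for some coefficients with $\sum_lc_l=1-e_0^{(k)}\ge1/2$. Since $e_0^{(l)}>1/2$ for $l<k$, the Cauchy--Schwarz inequality gives
\[
\|e^{(k)}\|^2\ge h\sum_{l<k}c_l^2\,(e_0^{(l)})^2\ge\frac h{4k}\Big(\sum_{l<k}c_l\Big)^2\ge\frac h{16k}=\frac{\sqrt N}{64k}.
\]
\end{proof}

\begin{remark}\rm
RMR and its minimal error extensions \cite{LW,SHX,ZHSX1}, in the Euclidean setting and with this sampling, are span methods that never increase the error. On the event in (ii), they need at least $\sqrt N/64$ steps to halve it, however many directions they store. A span method that stays within distance $D$ of $x^*$ needs at least $\sqrt N/(64D^2)$ steps. On the other hand, Theorem \ref{thm:upper} gives $\gamma_I\ge1/(8\kappa_F)$, so RMR halves the root mean square error in $O(\sqrt N)$ steps. On this example RMR is thus optimal in order among monotone span methods, and all of them lose a factor of order $\kappa_F$.
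\end{remark}

\subsection{The trade-off between speed and overshoot}
For every matrix, reducing a convergent constant step exchanges speed for overshoot at the rate suggested by \eqref{eq:trade}.

\begin{theorem}\label{thm:trade}
Let $\varrho_I(\alpha)<1$, $R>1$, and $x^{(0)}\in\Ran(A^T)$. Then RABK with step $\alpha/R$ has a convergence factor at most $1-(1-\varrho_I(\alpha))/R$, and
\begin{equation}\label{eq:max}
\E\Big[\sup_{k\ge0}\|e^{(k)}\|^2\Big]\le\Big(1+\frac{\kappa_F}{R-1}\Big)\|e^{(0)}\|^2 .
\end{equation}
In Example \ref{ex:two}, with $\alpha=n+h$ and $e^{(0)}=\nu_0$, the left side is at least $\max\{1,\sqrt N/(600R)\}$. Hence \eqref{eq:max} is sharp up to an absolute constant for all $R\ge2$.
\end{theorem}

\begin{proof}
The first assertion is \eqref{eq:scale}. Put $a=\alpha/R$ and $X_k=\E[e^{(k)}(e^{(k)})^T]=\cT_a^kX_0$. The series $Y=\sum_{k\ge0}X_k$ converges, and $Y-\cT_aY=X_0$. By \eqref{eq:stab} and $\cB(Y)\ge\kappa_F^{-2}\|Y\|_F^2$,
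\[
2a\Big(1-\frac1R\Big)\cB(Y)\le2a\cB(Y)-a^2\cC(Y,Y)=\langle Y,X_0\rangle\le\kappa_F\sqrt{\cB(Y)}\,\|e^{(0)}\|^2 .
\]
On every run, $\|e^{(k+1)}\|^2\le\|e^{(k)}\|^2+a^2\|H_{i_k}e^{(k)}\|^2$. Summing, taking expectations, and using \eqref{eq:stab} again, we obtain
\[
\E\Big[\sup_k\|e^{(k)}\|^2\Big]-\|e^{(0)}\|^2\le a^2\cC(Y,P)\le\frac{2a}R\sqrt{\cB(Y)}\le\frac{\kappa_F}{R-1}\|e^{(0)}\|^2 .
\]

In Example \ref{ex:two}, take $k=\lceil6R\rceil\le7R$. Then
\[
\E(e_0^{(k)})^2\le\|X_k\|_F\le\big(1-1/(2R)\big)^k\le\exp(-3),
\]
so $e_0^{(k)}\le1/2$ with probability at least $4/5$. By \eqref{eq:trade}, the supremum is at least $\sqrt N/(448R)$ with probability at least $3/4$.
\end{proof}

\section{A tuning-free method}\label{sec:pilot}
The best constant step depends on the operator $\cT_\alpha$, which is too large to form. It can nevertheless be matched using block steps only. In this section $A$ has full column rank and the system is consistent. Define
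\[
T=\Big(\max_{\alpha>0}\,\big(1-\varrho_I(\alpha)\big)\Big)^{-1}\ge1,\qquad q=\lfloor\log_2(2\tau)\rfloor+1 .
\]

\subsection{The proposed method}
The error is observable on the system $Az=0$. We use this system to find one sequence of blocks and one step size whose combined effect is a strong contraction, and then repeat that sequence. The error is free to grow within a sweep. The contraction is certified by a random vector, an idea due to Dixon \cite{Dix}.

\medskip
\noindent\textbf{Algorithm 1.} The input is the row partition, $x^{(0)}$, and $\varepsilon,\delta\in(0,1)$.
\begin{enumerate}
\item Set $K=2$.
\item Put $\eta_K=\delta/(2qnK)$. Independently draw indices $i_1,\dots,i_K$ with probabilities $p_i$ and a standard Gaussian vector $z\in\R^n$.
\item For each $\alpha\in\{1,2,4,\dots,2^{q-1}\}$, compute $\Phi_\alpha z$, where
\[
\Phi_\alpha=(I-\alpha H_{i_K})\cdots(I-\alpha H_{i_1}).
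\]
\item If $\|\Phi_\alpha z\|\le\eta_K^2$ for some $\alpha$, accept one such $\alpha$. Otherwise double $K$ and return to step 2.
\item From $x^{(0)}$, perform $\lceil\ln\varepsilon/\ln\eta_K\rceil$ sweeps of \eqref{eq:step} through $i_1,\dots,i_K$ with the accepted step. Return the result $x$.
\end{enumerate}

\subsection{Computational complexity}
We count block steps, each consisting of one product with some $A_i$ and one with $A_i^T$.

\begin{theorem}\label{thm:pilot}
With probability at least $1-\delta$, Algorithm 1 returns $x$ with $\|x-x^*\|\le\varepsilon\|x^{(0)}-x^*\|$ after at most
\[
20\,T\ln\frac1\varepsilon+40(2q+1)\,T\ln\frac{80qnT}\delta
\]
block steps.
\end{theorem}

\begin{proof}
Since $\|H_i\|\le1$, we have $\cC(X,X)\le\cB(X)$. By \eqref{eq:var}, the continuous function $1-\varrho_I(\alpha)$ is therefore positive and nondecreasing on $(0,1]$. By Lemma \ref{lem:const} it has a maximizer in $[1,2\tau)$, and by \eqref{eq:scale} one of the tested steps $a$ satisfies $\varrho_I(a)\le1-1/(2T)$.

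We may regard the draws for all $K$ as made in advance. Suppose that $\|\Phi_\alpha\|>\eta_K$, and let $v$ be a leading right singular vector. Acceptance requires $|v^Tz|\le\eta_K$, which has conditional probability at most $\eta_K$. So the probability that such a matrix is ever accepted is at most $\sum_Kq\eta_K\le\delta/2$.

Let $K_*$ be the first of $2,4,8,\dots$ with $K\ge10T\ln(1/\eta_K)$. For $K=K_*$,
\[
\E\|\Phi_az\|^2=\langle I,\cT_a^{K}I\rangle\le n\exp(-K/(2T))\le n\eta_K^5 .
\]
By Markov's inequality, $a$ fails the test with probability at most $n\eta_K\le\delta/2$. Hence, with probability at least $1-\delta$, the algorithm accepts at some $K\le K_*$, and the accepted matrix has $\|\Phi_\alpha\|\le\eta_K$. Each sweep multiplies the error by $\Phi_\alpha$, which gives the stated accuracy.

Since $\eta_2\le1/4$, we have $K_*>2$. The minimality of $K_*$ then gives $K\le20T\ln(1/\eta_K)$ at every stage $K\le K_*$. So step 5 costs at most $20T\ln(1/\varepsilon)+K_*$ block steps, and the tests cost at most $2qK_*$. Finally, inserting $\ln K_*\le K_*/(40T)+\ln(40T)$ into $K_*\le20T\ln(2qnK_*/\delta)$ gives $K_*\le40T\ln(80qnT/\delta)$.
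\end{proof}

Steps 1--4 depend on neither $b$ nor $\varepsilon$. In Example \ref{ex:one}, Algorithm 1 needs $O(N)$ block steps per digit after this setup, while RMR needs $\Omega(N^2)$.

\section{Conclusions}\label{sec:concl}
The step size of ERMR is optimal for one step, but in the long run it can lose to a constant step by a factor of order $\min\{\tau,\kappa_F,\sqrt\Delta\}$, and by no more. The loss comes from never letting the error grow: there are well-conditioned systems on which every fast span method must first move far from the solution. The examples are worst cases, and we have not studied how often large losses occur in applications.

Three questions remain open. The best constant in \eqref{eq:main} is not determined. For monotone span methods with unlimited memory, our lower bound is of order $\kappa_F$ and $\sqrt\Delta$, but only of order $\sqrt\tau$, and we do not know the right dependence on $\tau$. Finally, Theorem \ref{thm:pilot} does not cover rank-deficient or inconsistent systems.

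\section{Appendix}
We prove the two lemmas of Section \ref{sec:prep}.

\medskip
\emph{Proof of Lemma \ref{lem:const}.}
The matrix $X_k=\E[e^{(k)}(e^{(k)})^T]=\cT_\alpha^kX_0$ is positive semidefinite, so
\[
\|X_k\|_F\le\tr X_k=\E\|e^{(k)}\|^2\le\sqrt n\,\|X_k\|_F .
\]
The matrices $ee^T$ with $e\in\Ran(A^T)$ span $\mathcal S$, and the first assertion follows.

If $X=\sum_j\lambda_jv_jv_j^T$ is a spectral decomposition, then
\[
\langle X,\cT_\alpha X\rangle=\sum_ip_i\sum_{j,l}\lambda_j\lambda_l(v_j^TM_iv_l)^2 .
\]
Replacing each $\lambda_j$ by $|\lambda_j|$ shows that the spectral radius of $\cT_\alpha$ is its largest eigenvalue. Since $\langle X,\cT_\alpha X\rangle=\|X\|_F^2-2\alpha\cB(X)+\alpha^2\cC(X,X)$, we obtain \eqref{eq:var}.

If $\varrho_I(\alpha)<1$, then $\alpha\cC(X,X)<2\cB(X)$ for $X\neq0$. We have $\cB(P)=1$. Also $\cC(P,P)=\sum_ip_i\|H_i\|_F^2\ge1/\tau$, because $H_i$ has trace $1$ and rank at most $\tau$. Hence $\alpha<2\tau$. The Cauchy--Schwarz inequality for $\cC$ gives the second bound in \eqref{eq:stab}. Finally, \eqref{eq:scale} follows from \eqref{eq:var}, since $\cC(X,X)\ge0$ and $R^{-2}\le R^{-1}$. \hfill$\square$

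\medskip
\emph{Proof of Lemma \ref{lem:adapt}.}
Put $\rho=1-\min\{\gamma_I,\gamma_J\}$ and $u^{(k)}=A^\dagger(y^{(k)}-b_N)$. The vector $y^{(k)}-b_N\in\Ran(A)$ is the error of RMR for $A^Ty=0$. Therefore
\[
\|y^{(k)}-b_N\|_\E\le\rho^{k/2}\|y^{(0)}-b_N\|,\qquad\|u^{(k)}\|_\E\le\rho^{k/2}\omega,
\]
where $\omega=\|y^{(0)}-b_N\|/\sigma_{\min}(A)$. Since $b-y^{(k+1)}=A(x^*-u^{(k+1)})$, the row step is an RMR step toward $x^*-u^{(k+1)}$. Its index is independent of $x^{(k)}$ and $y^{(k+1)}$, so
\[
\|e^{(k+1)}+u^{(k+1)}\|_\E\le\sqrt\rho\,\|e^{(k)}+u^{(k+1)}\|_\E .
\]
Minkowski's inequality gives $\|e^{(k+1)}\|_\E\le\sqrt\rho\,\|e^{(k)}\|_\E+2\rho^{(k+1)/2}\omega$. By induction, $\|e^{(k)}\|_\E\le\rho^{k/2}(\|e^{(0)}\|+2k\omega)$, and hence $\varrho_{\rm ad}\le\rho$. \hfill$\square$

\end{document}
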